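\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}

\title{\LARGE \bf Attaining the Cohesion Bound without Matroids or Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Cohesion measures interpolate between total correlation and dual total correlation. For $n$ variables on $q\geq2$ symbols and $1\leq k<n$, Cohesion-$k$ is at most $k\binom{n-1}{k}$ in base $q$. Reing, Ver Steeg, and Galstyan used matroid theory to show that this value is attained for some $q$, and linked the distributions attaining it to maximum distance separable codes. We give a short proof from two basic properties of entropy. Regrouping the terms of the measure yields the bound and its equality cases. A single formula modulo $q=n!+1$ then yields a maximizer, and the two properties required of it can be read directly from that formula.
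\end{abstract}

\section{INTRODUCTION}

A system can be highly constrained even though every small group of its variables is independent. Measures of multivariate information are meant to detect such constraints, and their maximizers show which constraints they reward most. Reing, Ver Steeg, and Galstyan \cite{rvg} studied the maximizers of a family due to Fujishige \cite{fuj}, which they named the Cohesion measures. Their main result (Theorem 3 of \cite{rvg}) is that each measure reaches its constant upper bound over a suitable alphabet. The proof turns entropy into the rank function of a uniform matroid, recognizes that matroid as transversal, quotes a representability theorem, and converts the representation into a distribution.

This note gives a direct proof, based on two observations. First, the measure subtracts the joint entropy exactly as many times as there are $k$-sets containing a fixed variable, and pairing these terms settles both the bound and the case of equality. Second, if we supply one random symbol for \emph{every} set of $k-1$ variables, then within any group of $k$ variables each has a symbol that the others do not see. Independence is then immediate, and there are no equations to solve. The resulting distribution is the classical Reed--Solomon one, written in a form borrowed from secret sharing \cite{cdi}. Our contribution is the proof, not a new code.

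Section \ref{sec2} defines the measures and works through an example. Section \ref{sec3} lists the background, and Section \ref{sec4} contains the whole proof. Section \ref{sec5} compares it with earlier arguments, and Section \ref{sec6} records consequences and limitations.

\section{COHESION MEASURES}
\label{sec2}

\subsection{Definition}

Throughout, $1\leq k<n$, and $X=(X_1,\ldots,X_n)$ takes values in $Q^n$ for an alphabet $Q$ of size $q\geq2$. Logarithms have base $q$. For $A\subseteq[n]=\{1,\ldots,n\}$, write $X_A=(X_i)_{i\in A}$. The measure \textit{\textbf{Cohesion-k}} is
\begin{equation*}
\mathcal{C}^{(k)}(X)=\sum_{|A|=k}H(X_A)-\binom{n-1}{k-1}H(X).
\end{equation*}
The cases $k=1$ and $k=n-1$ are total correlation and dual total correlation.

\subsection{Summary of main results}

For every $q$, we show that $\mathcal{C}^{(k)}(X)\leq k\binom{n-1}{k}$ (Lemma \ref{lem}), with equality exactly when $X$ is uniform on a maximum distance separable code of order $k$ (Theorem \ref{thm1}). The main result is that equality occurs for $q=n!+1$, and more generally whenever $1,\ldots,n-1$ are invertible modulo $q$ (Theorem \ref{thm2}).

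\subsection{Cohesion-2 for 4 Variables}

Take $U_1,\ldots,U_4$ independent and uniform modulo $5$, and put $X_i=\sum_b(i-b)U_b$:
\begin{equation*}
\begin{bmatrix}X_1\\X_2\\X_3\\X_4\end{bmatrix}=
\left[\begin{array}{rrrr}
0&-1&-2&-3\\
1&0&-1&-2\\
2&1&0&-1\\
3&2&1&0
\end{array}\right]
\begin{bmatrix}U_1\\U_2\\U_3\\U_4\end{bmatrix}.
\end{equation*}
For $a\neq b$, the symbol $U_b$ randomizes $X_a$ and is absent from $X_b$, so every pair is uniform. Yet $X$ is an arithmetic progression, so it has only $25$ possible values. Hence $\mathcal{C}^{(2)}(X)=6\cdot2-3\cdot2=6$, which is the bound. The general construction replaces $i-b$ by a product of $k-1$ such factors.

\section{PRELIMINARIES}
\label{sec3}

\subsection{Entropy}

We use two standard facts \cite[Ch.~2]{ct}.
\begin{itemize}
\item \textit{(E1)} A variable with at most $q^k$ possible values has entropy at most $k$, with equality if and only if it is uniform on $q^k$ values.
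\item \textit{(E2)} $H(X_A)\leq H(X)$, with equality if and only if $X_A$ determines $X$, that is, $x\mapsto x_A$ is injective on the support of $X$.
\end{itemize}

\subsection{MDS Codes}

A \textit{\textbf{maximum distance separable}} (MDS) code of order $k$ is a set of $q^k$ words in $Q^n$, no two of which agree in $k$ positions. Linearity is not assumed. Only this definition is needed from coding theory.

\section{MAXIMIZING DISTRIBUTIONS}
\label{sec4}

Among the $k$-subsets of $[n]$, there are $\binom{n-1}{k-1}$ that contain $1$ and $\binom{n-1}{k}$ that do not. Assigning one copy of $H(X)$ to each set that contains $1$ gives
\begin{equation}\label{split}
\mathcal{C}^{(k)}(X)=\sum_{A\not\ni1}H(X_A)-\sum_{A\ni1}\big[H(X)-H(X_A)\big],
\end{equation}
where both sums run over $k$-sets.

\begin{Lemma}\label{lem}
For $1\leq k<n$ and $q\geq2$,
\begin{equation}\label{bound}
\mathcal{C}^{(k)}(X)\leq k\binom{n-1}{k},
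\end{equation}
with equality if and only if
\begin{equation}\label{flat}
H(X_A)=H(X)=k\quad\text{for every $k$-set $A$.}
\end{equation}
\end{Lemma}
\begin{proof}
In (\ref{split}), each term of the first sum is at most $k$ by (E1), and each term of the second is non-negative by (E2). This proves (\ref{bound}). Equality means that $H(X_A)=k$ whenever $1\notin A$, and $H(X_A)=H(X)$ whenever $1\in A$. Both kinds of set exist. The first forces $H(X)\geq k$ and the second forces $H(X)\leq k$, so equality is equivalent to (\ref{flat}).
\end{proof}

\begin{Theorem}\label{thm1}
For $1\leq k<n$ and $q\geq2$, equality holds in (\ref{bound}) if and only if $X$ is uniform on an MDS code of order $k$.
\end{Theorem}
\begin{proof}
Under (\ref{flat}), each $X_A$ with $|A|=k$ is uniform on $Q^k$ and determines $X$. Thus $X$ is uniform on $q^k$ words, no two of which agree on a $k$-set. Conversely, if $X$ is uniform on such a set of words, then $H(X)=k$ and each such $X_A$ determines $X$, which gives (\ref{flat}).
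\end{proof}

It remains to exhibit a distribution that satisfies (\ref{flat}).

\begin{Theorem}\label{thm2}
For $1\leq k<n$, the bound (\ref{bound}) is attained with $q=n!+1$. More generally, it is attained for every $q\geq2$ modulo which $1,\ldots,n-1$ are invertible.
\end{Theorem}
\begin{proof}
The modulus $n!+1$ qualifies, since $-n!/d$ is an inverse of $d$ for $1\leq d<n$. Take independent uniform residues $U_B$ modulo $q$, one for each $(k-1)$-subset $B$ of $[n]$, and set
\begin{equation}\label{def}
X_i=\sum_{|B|=k-1}U_B\prod_{b\in B}(i-b)\pmod q,
\end{equation}
where an empty product equals $1$.

\begin{itemize}
\item \textit{$H(X)\leq k$.} The right side of (\ref{def}) is a polynomial in $i$ of degree less than $k$. Its $k$ coefficients determine $X$, so $X$ has at most $q^k$ possible values.

\item \textit{$H(X_A)=k$ for every $k$-set $A$.} Let $a\in A$ and $B=A\setminus\{a\}$. The coefficient of $U_B$ in $X_i$ is zero for $i\in B$ and invertible for $i=a$. Fixing all the other $U$'s therefore fixes $X_B$ and leaves $X_a$ uniform. Hence $\Pr[X_A=x]$ does not depend on $x_a$. This holds for each $a\in A$, so $X_A$ is uniform on $Q^k$.
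\end{itemize}

Now $k=H(X_A)\leq H(X)\leq k$, which is (\ref{flat}).
\end{proof}

The argument in \cite{rvg} produces alphabets that are sufficiently large finite fields, and these are covered as well. Given a field with $q\geq n$ elements, choose distinct $t_1,\ldots,t_n$ in it, draw each $U_B$ uniformly from the field, and replace $i-b$ by $t_i-t_b$ in (\ref{def}). Both steps of the proof apply, the polynomial now being evaluated at $t_i$.

\section{RELATED WORK}
\label{sec5}

The bound, its attainability, and the link to MDS codes are the results of \cite{rvg}. Attainability is obtained there from the representability of transversal matroids over large fields, a theorem of Piff and Welsh \cite{pw}, together with a result of Mat\'u\v{s} that turns representations into distributions. Neither is used above, and neither is submodularity. The derivation of the bound in \cite{rvg} also substitutes $H(X)\geq k$, which is true at equality but false for general $X$. Identity (\ref{split}) removes that step. Earlier, Mat\'u\v{s} \cite{matus} had connected a related problem, maximizing the divergence from a hierarchical model, with matroids and ideal secret sharing.

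The shortest earlier route to Theorem \ref{thm2} that we know is to pick a finite field with at least $n$ elements and evaluate a random polynomial of degree less than $k$. This construction goes back to Bush \cite{bush} and Reed and Solomon \cite{rs}, and was used probabilistically by Joffe \cite{joffe} and Shamir \cite{shamir}. It appears in \cite{rvg} for $q=n$ a prime power. Chen, He, Jiang, and Wang \cite{chen} compute its subset entropies for all $n$ and $k$, obtaining (\ref{flat}). That route has two algebraic inputs: the existence of a large finite field, and the theorem that any $k$ prescribed values are taken by exactly one polynomial of degree less than $k$. The proof above needs neither. It never recovers the random symbols from $X_A$, so it has no use for a root count, a Vandermonde determinant, or a dimension argument. This is a smaller saving than the one over the matroid proof, since the classical route is already short.

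The ingredients of (\ref{def}) are known. Its products are the numerators of Lagrange's polynomials. Up to normalization, the sum is the one that Cramer, Damg{\aa}rd, and Ishai \cite{cdi} use over a field to convert replicated shares into Shamir shares. Replacing a field by a ring with invertible differences is also familiar in secret sharing \cite{df}, and the masking of $X_a$ by $U_B$ is the one-time pad. Here we take the sum as the definition of $X$, so that (\ref{flat}) can be checked by inspection, and combine it with (\ref{split}).

\section{DISCUSSION AND FUTURE WORK}
\label{sec6}

The matroid structure found in \cite{rvg} now appears as a consequence. Under (\ref{flat}), sets of at most $k$ variables are uniform and larger sets determine $X$. Thus $H(X_S)=\min(|S|,k)$ for all $S\subseteq[n]$, which is the rank function of the uniform matroid.

The information geometric application in \cite{rvg} follows just as quickly. Let $p$ be the law of $X$, and let $p^{(k)}$ be the distribution of greatest entropy with the same $k$-variable marginals. If $p$ attains (\ref{bound}), these marginals are uniform, so $p^{(k)}$ is uniform on $Q^n$ and
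\begin{equation*}
D(p\,\|\,p^{(k)})=n-k=\mathcal{C}^{(k)}(X)\Big/\binom{n-1}{k-1}.
\end{equation*}
The right side is the upper bound on this divergence due to Ay et al.\ \cite{ay}, which is therefore tight at every such $p$.

We have not determined the smallest alphabet on which (\ref{bound}) is attained. By Theorem \ref{thm1}, that is the existence problem for MDS codes, nonlinear ones included. When no such code exists, the maximum lies strictly below the bound, and our argument does not identify the maximizers. Identity (\ref{split}) expresses the shortfall exactly, as a sum of failures of uniformity and failures of determination, and may be a useful starting point for those alphabets.

\end{document}
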